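# Forward-looking evolutionary game dynamics with arbitrary discount rate and vanishing regularization

Claude

*Autonomous unpublished manuscript*

***Abstract***

We study the single-population forward-looking evolutionary game dynamics of Yoshioka (2026), in which the distribution of actions is coupled with a static Hamilton–Jacobi–Bellman (HJB) equation and a cost constraint. Their replicator and Brown–von Neumann–Nash (BNN) versions were known to be well posed only for a large discount rate and a regularized constraint. We assume that the utility is bounded and locally Lipschitz in total variation. For power and concave protocols, which include these two models, we prove global well-posedness of the regularized dynamic at every discount rate. Without regularization, there is a unique maximal solution from every state at which the constraint is solvable. For continuous utilities on a compact action space with fully supported sampling, this solution can end in finite time only by reaching a Nash equilibrium. We show that finite-time arrival occurs in a class of strongly concave potential games, and that uniqueness can fail for other convex costs. We also solve the quadratic HJB equation by quadrature and give a necessary and sufficient condition for global well-posedness of the unregularized logit model.

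***Keywords***

Forward-looking evolutionary game; Exploration cost; Pairwise comparison protocol; Well-posedness; Finite-time convergence

# 1. Introduction

## 1.1 Study background

An evolutionary game dynamic (EGD) describes how a population revises its actions in response to utilities [9]. For continuous action spaces, EGDs are differential equations in a space of measures. Their well-posedness was established for replicator dynamics by Oechssler and Riedel [8], for pairwise comparison dynamics by Cheung [1], and for logit dynamics by Lahkar and Riedel [6]. Agents in these models are myopic. Models with foresight include the population dynamics of Iijima and Oyama [5] and the quasi-stationary mean field games of Mouzouni [7].

Yoshioka [10] introduced an EGD with both foresight and a budget for exploration. Agents compare a value function that solves a static HJB equation with discount rate $\delta$. The equation contains a multiplier $\eta$, chosen at each time so that the exploration cost meets a budget $\varepsilon$. Two well-posedness results were proven there.

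- Proposition 1 in [10] treats the BNN and replicator models. It needs a term $\chi\eta^{-2}$ with $\chi>0$ in the cost constraint, and a discount rate above a threshold of order $\chi^{-3/2}$.
- Proposition 2 in [10] treats the logit model. It needs a large discount rate, a profile condition (A1) requiring finitely many quadratic maxima, and an entropic condition (A5).

Yoshioka and Tanaka [11] later removed (A1) and (A5) for a logit dynamic with heterogeneous agents, at the price of regularizing its constraint as well.

These results leave a gap. For a fixed $\delta$, the regularization in the BNN and replicator models cannot be made small, so the model with the true cost constraint is out of reach even as a limit. The unregularized model, the extension to general protocols, and the question of whether $\eta$ can vanish in finite time are all left open in [10].

## 1.2 Aim and contribution

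The aim of this study is to close this gap for a single population. The action space is any measurable space, and the utility is bounded and locally Lipschitz in the action distribution.

First, for power and concave protocols, we prove global well-posedness for every $\delta>0$ and $\chi>0$ (**Proposition 1**). Other protocols are covered under an explicit lower bound on $\delta$. Some such restriction is necessary (**Proposition 3**). For the quadratic cost we also solve the HJB equation explicitly (**Proposition 2**), which was not thought possible in [10].

Second, for power and concave protocols we treat $\chi=0$. We identify the states at which the constraint is solvable and construct a unique maximal solution from each of them. If its lifetime is finite, it converges in total variation to a state at which the sampled actions all have the same utility. Before that time, regularized solutions converge to it at the rate $O(\chi)$. For the unregularized logit model, we replace (A1), (A5), and the largeness of $\delta$ by a necessary and sufficient condition (**Proposition 4**).

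Third, we answer the question about $\eta$ for power protocols in a class of strongly concave potential games with an interior optimum, which contains the resource game of [10]. For $\chi=0$, the multiplier vanishes linearly at a finite time, at which an equilibrium is reached (**Proposition 5**). For the logit model, this kind of arrival is decided by an entropy threshold (**Proposition 6**).

Several ingredients are classical. Solvability of a discounted HJB equation for a fixed multiplier rests on the maximum principle; see Guéant and Manziuk [4] for finite graphs. Differentiating the value with respect to the current payoff is a device from on-the-job search theory [2]. The ratio argument for imitative dynamics and the use of a potential as a Lyapunov function are standard [9], and finite-time convergence is familiar for normalized gradient flows [3]. The main new steps are the monotonicity of the cost in the multiplier at small $\delta$, and a bound on the length of unregularized trajectories.

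## 1.3 Structure of this paper

**Section 2** presents the models. **Section 3** states the well-posedness results. **Section 4** applies them to potential games. **Section 5** concludes. In the **Appendix**, **Section A.1** contains three lemmas and **Section A.2** contains the proofs.

# 2. Evolutionary game dynamics

The action space $\Omega$ is a measurable space. We write $B$ for the bounded measurable functions with the norm $\|\cdot\|_\infty$, $\mathcal M$ for the finite signed measures with the total variation norm $\|\cdot\|$, and $\mathcal P$ for the probability measures. We fix $\kappa\in\mathcal P$, $\delta>0$, and $\varepsilon>0$.

For $g\in B$, set $\Delta g(x,z)=g(z)-g(x)$. In $\iint\cdots\,\mathrm d\lambda\,\mathrm d\mu$, the first measure acts on $z$ and the second on $x$. A single integral of a function of $(x,z)$ is taken in $z$.

## 2.1 Protocols

A *protocol* is an unbounded function $\rho:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$, is $C^1$ on $[0,\infty)$, and has $\rho'>0$ on $(0,\infty)$. It is the optimal jump rate for the strictly convex cost $F(u)=\int_0^u\rho^{-1}(s)\,\mathrm ds$. We set

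$$H(p)=\sup_{u\ge0}\{up-F(u)\}=\int_0^p\rho(s)\,\mathrm ds,\qquad K(p)=F(\rho(p))=p\rho(p)-H(p).\tag{1}$$

Both functions belong to $C^1(\mathbb R)$. On $(0,\infty)$ we have $K'(p)=p\rho'(p)>0$, and $K$ is unbounded.

## 2.2 Difference maximization case

Fix $w\in[0,1]$, $\chi\ge0$, and $\xi\ge0$, and put $\lambda_\mu=w\kappa+(1-w)\mu$. The dynamic is

$$\frac{\mathrm d\mu_t(A)}{\mathrm dt}=\iint\Delta\mathbf 1_A\;\rho\!\left(\frac{\Delta\Phi_t}{\eta_t}\right)\mathrm d\lambda_{\mu_t}\,\mathrm d\mu_t\tag{2}$$

for measurable $A\subset\Omega$. Here $(\eta_t,\Phi_t)\in(0,\infty)\times B$ solves the following system with $\mu=\mu_t$:

$$\delta\Phi=\delta U(\cdot,\mu)+\eta\int H\!\left(\frac{\Delta\Phi}{\eta}\right)\mathrm d\lambda_\mu,\tag{3}$$

$$\iint K\!\left(\frac{\Delta\Phi}{\eta}\right)\mathrm d\lambda_\mu\,\mathrm d\lambda_\mu+\frac{\chi}{\eta^{2+\xi}}=\varepsilon.\tag{4}$$

For $\rho(p)=p_+$, this is the system (26)–(29) in [10]. The case $w=0$ is the replicator model. The case $w=1$ is called the BNN model in [10].

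## 2.3 Value maximization case

For $f\in B$, put $\kappa^f=e^f\kappa/\int e^f\mathrm d\kappa$. Let $\mathrm{KL}(\nu)$ be the relative entropy of $\nu$ with respect to $\kappa$. The logit model is

$$\frac{\mathrm d\mu_t}{\mathrm dt}=\kappa^{\Phi_t/\eta_t}-\mu_t,\tag{5}$$

where $(\eta_t,\Phi_t)\in(0,\infty)\times B$ solves, with $\mu=\mu_t$,

$$(1+\delta)\Phi=\delta U(\cdot,\mu)+\eta\ln\int e^{\Phi/\eta}\,\mathrm d\kappa,\qquad \mathrm{KL}\big(\kappa^{\Phi/\eta}\big)+\frac\chi\eta=\varepsilon.\tag{6}$$

For $\chi=0$, this is the model of [10], in which a positive multiplier makes the constraint bind. The term $\chi/\eta$ is the regularization of [11] up to a constant factor.

In both cases, a *solution* on $[0,T)$ is a curve in $\mathcal P$, differentiable in total variation, that satisfies the equations at every $t\in[0,T)$. It is *maximal* if it has no extension. We denote its lifetime by $T^*$.

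# 3. Mathematical analysis

## 3.1 Preparation

The following assumption is in force throughout.

***Assumption 1***

*The map $\mu\mapsto U(\cdot,\mu)$ is locally Lipschitz from $\mathcal P$ to $B$, and $0\le U\le\bar U$ for a constant $\bar U>0$.*

This follows from conditions (A2)–(A3) in [10]. No continuity in the action is required. For the difference maximization case, we also use a condition on the protocol.

***Assumption 2***

*One of the following holds.*

***(P)*** *$\rho(p)=p_+^\gamma$ for some $\gamma\ge1$.*

***(S)*** *$p\rho'(p)-\rho(p)<\delta$ for all $p>0$ with $\chi\,(p/\bar U)^{2+\xi}\le\varepsilon$.*

Condition (P) does not involve $\delta$. Condition (S) holds for every $\delta>0$ and $\chi\ge0$ if $\rho$ is concave on $[0,\infty)$. When $\chi>0$, it holds for an arbitrary protocol once $\delta$ is large enough. If **Assumption 2** holds for $\chi=0$, then it holds for all $\chi>0$.

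## 3.2 Difference maximization case

Put $\mathcal D=\mathcal P$ if $\chi>0$. If $\chi=0$, put

$$\mathcal D=\{\mu\in\mathcal P:\ U(\cdot,\mu)\text{ is not }\lambda_\mu\text{-a.e. constant}\}.$$

Our main result is as follows.

***Proposition 1***

*Suppose that Assumptions 1 and 2 hold.*

*(a) The system (3)–(4) is solvable if and only if $\mu\in\mathcal D$. The set $\mathcal D$ is open in $\mathcal P$, and the solution is unique and locally Lipschitz in $\mu$. Moreover, $U\le\Phi\le\bar U$ and $(\chi/\varepsilon)^{1/(2+\xi)}\le\eta\le\bar\eta$, with $\bar\eta$ independent of $\mu$ and $\delta$.*

*(b) For each $\mu_0\in\mathcal D$, the EGD (2) has a unique maximal solution. If $\chi>0$, then $T^*=\infty$.*

*(c) Let $\chi=0$ and $T^*<\infty$. Then $\int_0^{T^*}\|\dot\mu_t\|\,\mathrm dt<\infty$. As $t\to T^*$, we have $\eta_t\to0$ and $\mu_t\to\mu_*$ in total variation, and $U(\cdot,\mu_*)$ equals a constant $c$ $\lambda_{\mu_*}$-a.e. If $w=0$, then also $\mu_*\ll\mu_0$ and $U(\cdot,\mu_*)\le c$ $\mu_0$-a.e.*

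*(d) Let $\mu_t$ be as in (b) with $\chi=0$, and let $\mu_t^\chi$ be the solution with $\chi>0$ and the same initial condition. For each $T<T^*$, there is $c_T$ such that $\sup_{t\le T}\|\mu^\chi_t-\mu_t\|\le c_T\chi$.*

The proof writes the cost as a function of $\beta=1/\eta$ and shows that it is increasing. For power protocols, this follows from homogeneity and the maximum principle. Under (S), it follows from a Volterra equation. The implicit function theorem then gives the Lipschitz estimates with no further condition on $\delta$.

Part (c) needs a separate argument when $w=1$. The budget then controls jump rates averaged over $\kappa$, whereas agents are distributed according to $\mu_t$.

Recall that $\mu$ is a *Nash equilibrium* if every point of its support maximizes $U(\cdot,\mu)$.

***Corollary 1***

*In Proposition 1, let $\chi=0$. Suppose that $\Omega$ is a compact metric space, each $U(\cdot,\mu)$ is continuous, and $\kappa$ has full support. If $T^*<\infty$, then $\mu_*$ is a Nash equilibrium (of the game restricted to the support of $\mu_0$ when $w=0$). Moreover, $\mu_0\in\mathcal D$ and $T^*=\infty$ in each of the following cases:*

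*(i) $w>0$, and no $U(\cdot,\mu)$ is constant;*

*(ii) $w=0$, $\mu_0$ is atomless with full support, and each $U(\cdot,\mu)$ has finitely many maximizers.*

In particular, under Assumption 1 of [10], the BNN model needs no regularization. Neither does the replicator model when it starts from a positive density.

For the quadratic cost, the value function is explicit.

***Proposition 2***

*Let $\rho(p)=p_+$, and put $G_\mu(u)=\int(U(z,\mu)-u)_+\,\lambda_\mu(\mathrm dz)$. For all $\delta,\eta>0$, the unique bounded solution to (3) is*

$$\Phi(x)=\bar U-\int_{U(x,\mu)}^{\bar U}\left(1+\frac{2G_\mu(u)}{\delta\eta}\right)^{-1/2}\mathrm du.\tag{7}$$

Thus (3)–(4) reduces to one scalar equation for $\eta$. The next result shows that **Assumption 2** cannot simply be dropped.

***Proposition 3***

*Let $\Omega=\{1,2,3\}$, $U(x,\mu)=x-1$, $w=1$, $\delta=1/3$, and $\varepsilon=149/18$, and let $\kappa$ be uniform. There is a protocol, smooth on $[0,\infty)$, such that for each $\xi\ge0$ and all sufficiently small $\chi\ge0$, the EGD (2) has at least three global solutions with the same initial condition.*

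## 3.3 Value maximization case

Let $\pi(\mu)$ be the $\kappa$-measure of the set on which $U(\cdot,\mu)$ equals its $\kappa$-essential supremum. Put $\mathcal D_L=\mathcal P$ if $\chi>0$, and $\mathcal D_L=\{\mu:\pi(\mu)<e^{-\varepsilon}\}$ if $\chi=0$.

***Proposition 4***

*Suppose that Assumption 1 holds, and let $\delta>0$ be arbitrary.*

*(a) The system (6) is solvable if and only if $\mu\in\mathcal D_L$. The set $\mathcal D_L$ is open in $\mathcal P$. The solution is unique and locally Lipschitz in $\mu$, and $0\le\Phi\le\bar U$.*

*(b) For each $\mu_0\in\mathcal D_L$, the EGD (5) has a unique maximal solution. If $T^*<\infty$, then $\eta_t\to0$ and $\mu_t\to\mu_*\notin\mathcal D_L$ as $t\to T^*$. Hence, for $\chi=0$, every initial condition has a unique global solution if and only if $\pi(\mu)<e^{-\varepsilon}$ for all $\mu\in\mathcal P$.*

*(c) The estimate of Proposition 1(d) holds for this model.*

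The case $\chi>0$ is essentially due to Yoshioka and Tanaka [11], and we include it in order to state (c). In the setting of [10], condition (A1) gives $\pi\equiv0$. Therefore (A5), the quadratic shape of the maxima, and the largeness of $\delta$ are all unnecessary for well-posedness.

# 4. Application to potential games

## 4.1 Problem setting

Let $\varphi:\Omega\to\mathbb R^d$ be bounded and measurable. Let $Y$ be the closed convex hull of its range, and put $m(\mu)=\int\varphi\,\mathrm d\mu$.

***Assumption 3***

*The utility is $U(x,\mu)=\nabla Q(m(\mu))\cdot\varphi(x)+\mathrm{const}$, where $Q$ is $C^2$ near $Y$ and $\nabla^2Q\le-\alpha I$ on $Y$ for some $\alpha>0$. There is $m^*\in Y$ with $\nabla Q(m^*)=0$. For a specified $\nu\in\mathcal P$,*

$$\int\big(e\cdot(\varphi-m^*)\big)_+\,\mathrm d\nu>0\quad\text{for every unit vector }e.\tag{8}$$

Condition (8) says that $m^*$ is an interior optimum. If $m(\mu)=m^*$, then $U(\cdot,\mu)$ is constant, so $\mu$ is a Nash equilibrium.

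## 4.2 Finite-time arrival

***Proposition 5***

*Consider (2) under (P). Suppose that Assumption 3 holds, either with $w>0$ and $\nu=\kappa$, or with $w=0$, $d=1$, and $\nu=\mu_0$. Let $m(\mu_0)\ne m^*$.*

*(a) For $\chi=0$, we have $T^*<\infty$ and $m(\mu_*)=m^*$. There is $c\ge1$ such that*

$$c^{-1}(T^*-t)\le\eta_t\le c\,(T^*-t),\qquad 0\le t<T^*.$$

*(b) For $\chi>0$, we have $m(\mu_t^\chi)\ne m^*$ for all $t$. As $t\to\infty$, $\mu_t^\chi$ converges in total variation to a state with $m=m^*$.*

*(c) Set $\mu_t=\mu_*$ for $t\ge T^*$. Then $\sup_{t\ge0}\|\mu_t^\chi-\mu_t\|\to0$ as $\chi\to0$.*

The equilibria are in general not unique. Part (c) shows that the one selected by the regularized dynamic converges to the one that the unregularized dynamic reaches in finite time.

For the logit model, put $\mathcal I(y)=\inf\{\mathrm{KL}(\nu):\nu\in\mathcal P,\ m(\nu)=y\}$.

***Proposition 6***

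*Consider (5) with $\chi=0$. Suppose that Assumption 3 holds with $\nu=\kappa$, and that $e\cdot\varphi$ has an atomless law under $\kappa$ for every unit vector $e$. Let $m(\mu_0)\ne m^*$.*

*(a) If $\mathcal I(m^*)<\varepsilon$, then $T^*<\infty$ and $m(\mu_*)=m^*$.*

*(b) If $\mathcal I(m(\mu_0))<\varepsilon\le\mathcal I(m^*)$, then $T^*=\infty$.*

## 4.3 Examples

Let $\Omega=[0,1]$, and let $\kappa=\mu_0$ be uniform, as in the computations of [10].

For $U_1(x,\mu)=\int(x-y)^2\mu(\mathrm dy)$, every level set has at most two points. By **Corollary 1** and **Proposition 4**, the unregularized BNN, replicator, and logit models have unique global solutions for every $\delta>0$. This utility violates (A1), because its slope at a maximizer is nonzero.

The resource game is $U_2(x,\mu)=((m(\mu)+\varepsilon')^{-1/2}-2)x+\mathrm{const}$, with $\varphi(x)=x$ and $0<\varepsilon'<1/4$. It satisfies **Assumption 3** with $m^*=1/4-\varepsilon'$. The unregularized BNN and replicator models therefore reach an equilibrium in finite time, at which $\eta$ vanishes. This is consistent with the numerical breakdown reported in [10].

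For $U_2$, the logit model has a finite lifetime exactly when $\varepsilon>\mathcal I(m^*)$. Numerically, $\mathcal I(1/4)\approx0.409$. The logit computations for $U_2$ in [10] use $\varepsilon\le0.375$, which is below this value.

# 5. Conclusion

For power and concave protocols, the regularized forward-looking EGD is globally well posed at every discount rate. Its unregularized version has a unique solution from each state in $\mathcal D$, which persists until the sampled actions all have the same utility. In the potential games of **Section 4**, this happens in finite time for power protocols.

We have not characterized all protocols for which the multiplier is unique at every discount rate. We have also not treated heterogeneous agents, or continuation beyond $T^*$ in general games.

# Appendix

## A.1 Auxiliary lemmas

***Lemma A1***

*Let $\lambda\in\mathcal P$, let $q:\Omega^2\to[0,M]$ be measurable with $M>0$, and put $L_qg=\int q\,\Delta g\,\mathrm d\lambda$. Then $I-L_q/\delta$ has a bounded, positive inverse on $B$.*

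*Proof.* The operator $R=I+L_q/M$ is positive and $R1=1$, so $\|R\|=1$. Since

$$I-L_q/\delta=\Big(1+\frac M\delta\Big)\Big(I-\frac{M}{M+\delta}R\Big),$$

the Neumann series gives the claim. □

***Lemma A2***

*Let $\mathcal O$ be open in $\mathcal P$, and let $V:\mathcal O\to\mathcal M$ be locally Lipschitz with $V(\mu)(\Omega)=0$. Suppose that near each point there is $M>0$ with $V(\mu)+M\mu\ge0$.*

*(a) The equation $\dot\mu=V(\mu)$ has a unique maximal solution from each $\mu_0\in\mathcal O$. If $T^*<\infty$ and $\mu_t$ converges as $t\to T^*$, then the limit is not in $\mathcal O$.*

*(b) Let $V^\chi$, $\chi>0$, be vector fields on $\mathcal P$ with global solutions, and put $V^0=V$. If $(\mu,\chi)\mapsto V^\chi(\mu)$ is Lipschitz near each point of $\mathcal O\times\{0\}$, then the estimate of Proposition 1(d) holds.*

*Proof.* (a) The equation is equivalent to

$$\mu_t=e^{-Mt}\mu_0+\int_0^te^{-M(t-s)}\big(V(\mu_s)+M\mu_s\big)\,\mathrm ds.$$

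The right-hand side is a probability measure. For a short time, it defines a contraction of the continuous curves in a small closed ball of $\mathcal P$ around $\mu_0$. Uniqueness follows from Gronwall's inequality. A limit in $\mathcal O$ would allow the solution to be extended.

(b) The set $\{\mu_t:t\le T\}$ is compact. Hence there are $r,L>0$ such that

$$\|V^\chi(\nu)-V(\mu_t)\|\le L(\|\nu-\mu_t\|+\chi)$$

whenever $t\le T$ and $\|\nu-\mu_t\|+\chi\le r$. Gronwall's inequality gives $\|\mu_t^\chi-\mu_t\|\le(e^{LT}-1)\chi$ if $e^{LT}\chi<r$. For larger $\chi$, use $\|\mu_t^\chi-\mu_t\|\le2$. □

***Lemma A3***

*For every protocol, $\delta>0$, $f\in B$, and $\lambda\in\mathcal P$, the equation*

$$\psi=f+\frac1\delta\int H(\Delta\psi)\,\mathrm d\lambda\tag{9}$$

*has a unique solution $\psi=\psi[f,\lambda]\in B$, and $f\le\psi\le\sup f$. Locally, $\psi[f,\lambda]$ is the restriction of a $C^1$ map on an open subset of $B\times\mathcal M$. Put*

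$$r(a)=\int\rho(\psi(z)-a)\,\lambda(\mathrm dz),\qquad\Theta(a)=a-\frac1\delta\int H(\psi(z)-a)\,\lambda(\mathrm dz).$$

*Then $\Theta\circ\psi=f$ and $\Theta'=1+r/\delta$. Whenever $\Delta f(x,z)\ge0$,*

$$0\le\Delta\psi(x,z)\le\Delta f(x,z)\le\big(1+r(\psi(x))/\delta\big)\,\Delta\psi(x,z).\tag{10}$$

*Proof.* For $\psi_1,\psi_2\in B$, we have $H(\Delta\psi_1)-H(\Delta\psi_2)=q\,\Delta(\psi_1-\psi_2)$. Here $q\ge0$ is the average of $\rho$ between $\Delta\psi_1$ and $\Delta\psi_2$. Uniqueness follows from Lemma A1.

For existence, put $M=1+\rho(\sup f-\inf f)$ and

$$S\psi=\frac{1}{M+\delta}\Big(M\psi+\delta f+\int H(\Delta\psi)\,\mathrm d\lambda\Big).$$

On the set $\{\inf f\le\psi\le\sup f\}$ we have $q\le M$ and

$$S\psi_1-S\psi_2=\frac{M}{M+\delta}(I+L_q/M)(\psi_1-\psi_2).$$

So $S$ is an order-preserving contraction there. It maps this set into itself, as one checks on the two extreme constant functions. Its fixed point solves (9), and $\psi\ge f$ because $H\ge0$.

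Since $H'$ is uniformly continuous on bounded sets, the difference of the two sides of (9) is a $C^1$ function of $(\psi,f,\lambda)\in B\times B\times\mathcal M$. Its derivative in $\psi$ is $I-L_q/\delta$ with $q=\rho(\Delta\psi)$. Lemma A1, the implicit function theorem, and uniqueness give the regularity claim.

The identities for $\Theta$ follow from the definitions. They imply (10), because $r$ is nonnegative and nonincreasing. □

## A.2 Proofs

***Proof of Proposition 1***

***Step 1. Reduction to a scalar equation***

Fix $\mu$, and write $U=U(\cdot,\mu)$, $\lambda=\lambda_\mu$, and $\beta=1/\eta$. By Lemma A3, (3) is equivalent to $\Phi/\eta=\psi:=\psi[\beta U,\lambda]$. In particular, $U\le\Phi\le\bar U$. The constraint (4) becomes

$$g(\beta):=C(\beta)+\chi\beta^{2+\xi}=\varepsilon,\qquad C(\beta):=\iint K(\Delta\psi)\,\mathrm d\lambda\,\mathrm d\lambda.\tag{11}$$

The function $C$ is $C^1$ jointly in $(\beta,U,\lambda)$, in the sense of Lemma A3. By (10), $C(\beta)\le K(\beta\bar U)$. For $\beta>0$, we have $C(\beta)=0$ exactly when $U$ is $\lambda$-a.e. constant.

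Put $L=L_q$ with $q=\rho(\Delta\psi)$, and $v=\partial_\beta\psi$. Differentiation gives

$$(I-L/\delta)v=U,\qquad C'(\beta)=\iint K'(\Delta\psi)\,\Delta v\,\mathrm d\lambda\,\mathrm d\lambda.\tag{12}$$

In Steps 2 and 3, we take $\beta>0$ with $\chi\beta^{2+\xi}\le\varepsilon$. We show that $C'(\beta)\ge0$, with strict inequality unless $U$ is $\lambda$-a.e. constant.

***Step 2. Monotonicity of the cost under (P)***

Here $K=\gamma H$, so (9) gives $C=\gamma\delta\int(\psi-\beta U)\,\mathrm d\lambda$. By (1), (9), and (12),

$$(I-L/\delta)(\beta v-\psi)=\frac1\delta\int K(\Delta\psi)\,\mathrm d\lambda\ge0.$$

Lemma A1 yields $\beta v\ge\psi$. Therefore

$$\beta C'(\beta)=\gamma\delta\int(\beta v-\beta U)\,\mathrm d\lambda\ge C(\beta),$$

which proves the claim.

***Step 3. Monotonicity of the cost under (S)***

The interval $J=[\inf\psi,\sup\psi]$ has length at most $\beta\bar U$. If it is a point, then $U$ is constant and there is nothing to prove. Otherwise, define a Lipschitz function $h$ on $J$ by

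$$(\delta+r(a))\,h(a)=\delta\,\Theta(a)+\int\rho(\psi(z)-a)\,\beta v(z)\,\lambda(\mathrm dz).$$

By (12) and $\Theta\circ\psi=\beta U$, we have $h\circ\psi=\beta v$. We can differentiate the definition at each interior point $a$ that is not an atom of the law of $\psi$ under $\lambda$. Since $\delta\Theta'=\delta+r$, this gives $h'=1-\mathcal Th'$ a.e., where

$$(\mathcal Tk)(a)=\frac1{\delta+r(a)}\int_{\{\psi>a\}}\rho'(\psi(z)-a)\left(\int_a^{\psi(z)}k(s)\,\mathrm ds\right)\lambda(\mathrm dz).$$

The operator $\mathcal T$ is positive on $L^\infty(J)$. It satisfies $|\mathcal Tk(a)|\le c\int_a^{\sup\psi}|k|$ for some constant $c$, so $\|\mathcal T^n\|\le(c|J|)^n/n!\to0$. Condition (S) applies to all $p\in(0,\beta\bar U]$ and gives $\mathcal T1<1$ pointwise.

Consequently, the map $k\mapsto1-\mathcal Tk$ preserves the set $\{0\le k\le1\}$, and its iterates converge to $h'$. Hence $0\le h'\le1$, and then

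$$h'=1-\mathcal Th'\ge1-\mathcal T1>0\quad\text{a.e.}$$

Thus $\Delta v>0$ wherever $\Delta\psi>0$. The function $K'(\Delta\psi)$ is positive on that set and vanishes elsewhere. The claim now follows from (12).

***Step 4. An upper bound for $\beta$***

This step does not use Assumption 2. Suppose that $C(\beta)\le\varepsilon$ and $\iint(\Delta U)_+\,\mathrm d\lambda\,\mathrm d\lambda\ge d_0>0$. Put $s=d_0/(6\bar U)$ and $\bar u=F^{-1}(\varepsilon)$. Jensen's inequality gives

$$\iint\rho(\Delta\psi)\,\mathrm d\lambda\,\mathrm d\lambda\le\bar u.\tag{13}$$

Under $\lambda\otimes\lambda$, the set $\{\Delta U\ge d_0/2\}$ has measure at least $3s$. By Markov's inequality, each of the sets $\{K(\Delta\psi)>\varepsilon/s\}$ and $\{r(\psi(x))>\bar u/s\}$ has measure at most $s$. Choose a pair in the first set but in neither of the other two. Then (10) gives

$$\beta\le\frac2{d_0}\Big(1+\frac{\bar u}{s\delta}\Big)K^{-1}\Big(\frac\varepsilon s\Big).\tag{14}$$

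***Step 5. The multiplier***

We have $g(0)=0$. If $\chi>0$, put $\bar\beta=(\varepsilon/\chi)^{1/(2+\xi)}$. Then $g'>0$ on $(0,\bar\beta]$, $g(\bar\beta)\ge\varepsilon$, and $g>\varepsilon$ beyond $\bar\beta$. If $\chi=0$ and $\mu\in\mathcal D$, then $g'>0$ on $(0,\infty)$, and $g$ eventually exceeds $\varepsilon$ by (14). If $\chi=0$ and $\mu\notin\mathcal D$, then $g\equiv0$.

Thus (11) is solvable exactly for $\mu\in\mathcal D$. Its root is unique, and $g'>0$ there. By the implicit function theorem, the root persists under perturbation and is locally a $C^1$ function of $(U,\lambda,\chi)$. With Assumption 1 and uniqueness, this shows that $\mathcal D$ is open and that $(\eta,\Phi)$ is locally Lipschitz in $\mu$. At $\chi=0$, it also gives local Lipschitz continuity in $(\mu,\chi)$.

The bounds on $\eta$ follow from $\chi\beta^{2+\xi}\le\varepsilon\le K(\beta\bar U)+\chi\beta^{2+\xi}$. This proves (a).

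***Step 6. EGD***

The right-hand side $V(\mu)$ of (2) is locally Lipschitz on $\mathcal D$. It has total mass zero, and $V(\mu)+\rho(\beta\bar U)\mu\ge0$. So Lemma A2 applies. If $\chi>0$, then $\|V\|\le2\rho(\bar\beta\bar U)$. A finite lifetime would then produce a limit in $\mathcal P=\mathcal D$, which is impossible. This proves (b) and (d).

***Step 7. Finite length of unregularized trajectories***

Let $\chi=0$ and $T^*<\infty$. Put

$$q_t=\rho(\Delta\psi_t),\qquad R_t=\int q_t\,\mathrm d\lambda_{\mu_t},\qquad j(t)=\int R_t\,\mathrm d\mu_t.$$

Since $\|\dot\mu_t\|\le2j(t)$, it suffices to show that $j$ is integrable. If $w<1$, then $\mu_t\le\lambda_{\mu_t}/(1-w)$, and (13) gives $j\le\bar u/(1-w)$.

Now let $w=1$. There is $A\ge1$ such that

$$\rho(a+b)\le A\,(1+\rho(a)+\rho(b)),\qquad a,b\in\mathbb R.$$

This is clear under (P). Under (S) with $\chi=0$, the function $(\delta+\rho(p))/p$ is decreasing, so $\delta+\rho$ is subadditive on $(0,\infty)$. If $a\le0$ or $b\le0$, the inequality follows from the monotonicity of $\rho$.

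Apply it to $\Delta\psi_t(x,z)=\Delta\psi_t(x,y)+\Delta\psi_t(y,z)$ and integrate in $y$ against $\kappa$. We obtain

$$q_t(x,z)\le A\big(1+R_t(x)+S_t(z)\big),\qquad S_t(z):=\int q_t(y,z)\,\kappa(\mathrm dy).\tag{15}$$

By (13), both $R_t$ and $S_t$ have $\kappa$-integral at most $\bar u$.

Choose $t_0<T^*$ with $A\bar u(T^*-t_0)\le1/2$, and let $T\in(t_0,T^*)$. For $t\in[t_0,T]$, set

$$\theta_t(x)=1-\exp\Big(-\int_t^TR_s(x)\,\mathrm ds\Big).$$

This is the probability that an agent at $x$ jumps during $[t,T]$. It is $C^1$ in $t$ with values in $B$, and

$$0\le\theta_t\le1,\qquad\theta_T=0,\qquad\partial_t\theta_t=-R_t(1-\theta_t),\qquad\int\theta_t\,\mathrm d\kappa\le\bar u(T^*-t_0).$$

By (2) and (15),

$$\frac{\mathrm d}{\mathrm dt}\int\theta_t\,\mathrm d\mu_t=-j(t)+\iint q_t(x,z)\,\theta_t(z)\,\kappa(\mathrm dz)\,\mu_t(\mathrm dx)\le-\frac{j(t)}2+A(1+\bar u).$$

Integration gives $\int_{t_0}^Tj\,\mathrm dt\le2+2A(1+\bar u)(T^*-t_0)$, uniformly in $T$. Hence the trajectory has finite length and converges to some $\mu_*\in\mathcal P$.

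***Step 8. The terminal state***

By Lemma A2, $\mu_*\notin\mathcal D$. So $U(\cdot,\mu_*)=c$ $\lambda_{\mu_*}$-a.e. for some constant $c$, and the function $C$ associated with $\mu_*$ vanishes identically. If $1/\eta_t$ had a finite limit point as $t\to T^*$, continuity of $C$ in (11) would give $0=\varepsilon$. Hence $\eta_t\to0$.

Let $w=0$. Then $\dot\mu_t=\Gamma_t\mu_t$, where

$$\Gamma_t(x)=\int\big[\rho(\psi_t(x)-\psi_t(z))-\rho(\psi_t(z)-\psi_t(x))\big]\,\mu_t(\mathrm dz).$$

This function is bounded on compact subintervals of $[0,T^*)$. So $\mu_t$ and $\mu_0$ have the same null sets for $t<T^*$, and $\mu_*\ll\mu_0$.

For $a>0$, put $A_1=\{U(\cdot,\mu_*)\ge c+a\}$ and $A_0=\{U(\cdot,\mu_*)=c\}$. Then $\mu_*(A_1)=0$ and $\mu_*(A_0)=1$. Suppose that $\mu_0(A_1)>0$. For $t$ near $T^*$, the utility $U(\cdot,\mu_t)$ is larger everywhere on $A_1$ than anywhere on $A_0$. By (10), $\Gamma_t$ is a nondecreasing function of this utility. Therefore the positive ratio $\mu_t(A_1)/\mu_t(A_0)$ is nondecreasing near $T^*$. This contradicts its convergence to zero. Hence $\mu_0(A_1)=0$ for every $a>0$, and (c) follows. □

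***Proof of Corollary 1***

Suppose that $T^*<\infty$. If $w>0$, then $U(\cdot,\mu_*)=c$ $\kappa$-a.e., and hence everywhere by continuity. If $w=0$, then $U(\cdot,\mu_*)\le c$ on the support of $\mu_0$, with equality on the support of $\mu_*$. This proves the first assertion.

In cases (i) and (ii), $\lambda_{\mu_0}$ has full support and $U(\cdot,\mu_0)$ is not constant, so $\mu_0\in\mathcal D$. In case (i), a finite lifetime would make $U(\cdot,\mu_*)$ constant. In case (ii), it would make $\mu_*$ finitely supported, contradicting $\mu_*\ll\mu_0$. □

***Proof of Proposition 2***

Apply Lemma A3 with $f=U(\cdot,\mu)/\eta$ and $\lambda=\lambda_\mu$. Here $r(a)=\int(\psi-a)_+\,\mathrm d\lambda$. Put $\tilde G(s)=\int(f-s)_+\,\mathrm d\lambda$. We claim that

$$\tilde G(\Theta(a))=r(a)+\frac{r(a)^2}{2\delta}.$$

Both sides are locally Lipschitz. Since $\{f>\Theta(a)\}=\{\psi>a\}$, both have the derivative $-\lambda(\{\psi>a\})(1+r(a)/\delta)$ a.e. Both vanish at $a=\bar U/\eta$, where $\Theta(a)=a$. This proves the claim.

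It follows that $\Theta'=1+r/\delta=(1+2\tilde G(\Theta)/\delta)^{1/2}$. Since $\psi=\Theta^{-1}\circ f$,

$$\frac{\bar U}\eta-\psi(x)=\int_{f(x)}^{\bar U/\eta}\Big(1+\frac{2\tilde G(s)}\delta\Big)^{-1/2}\mathrm ds.$$

Substituting $s=u/\eta$ and $\tilde G(u/\eta)=G_\mu(u)/\eta$ gives (7). □

***Proof of Proposition 3***

Write $a=\psi(3)-\psi(2)$ and $b=\psi(3)-\psi(1)$. Since $\kappa(\{i\})/\delta=1$, equations (9) and (11) give

$$a+H(a)=\beta,\qquad b+H(b)+H(b-a)=2\beta,\qquad9\,C(\beta)=K(a)+K(b)+K(b-a).\tag{16}$$

First consider the step function $\rho_0=\mathbf 1_{(1,\infty)}+18\cdot\mathbf 1_{(4,\infty)}$. For this function,

$$H_0(p)=(p-1)_++18(p-4)_+,\qquad K_0=\mathbf 1_{(1,\infty)}+72\cdot\mathbf 1_{(4,\infty)}.$$

Substitution in (16) gives the following values.

| $\beta$ | $a$ | $b$ | $b-a$ | $9\,C(\beta)$ |
|---|---|---|---|---|
| $5$ | $3$ | $29/7$ | $8/7$ | $75$ |
| $6$ | $7/2$ | $17/4$ | $3/4$ | $74$ |

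Let $\rho_n$ be a mollification of $\rho_0$ of radius $1/(2n)$, plus $p_+/n$. This is a protocol. We have $H_n\to H_0$ locally uniformly, and $K_n\to K_0$ locally uniformly away from $\{1,4\}$. The first two equations in (16) are strictly increasing in $a$ and $b$, respectively, so their solutions converge. None of the gaps in the table equals $1$ or $4$. Hence $C_n(5)>\varepsilon>C_n(6)$ for large $n$.

Fix such an $n$. For small $\chi\ge0$, we still have $g(5)>\varepsilon>g(6)$. Also $g(0)=0$, and $g>\varepsilon$ for large $\beta$ by (14). So (11) has at least three roots.

Neither $U$ nor $\lambda$ depends on $\mu$. Each root therefore turns (2) into a linear equation with a global solution. If $\mu_0$ is concentrated at action $2$, then $\mu_t(\{2\})=e^{-t\rho_n(a)/3}$. Since $a$ is strictly increasing in $\beta$, the three solutions differ. □

***Proof of Proposition 4***

***Step 1. HJB equation***

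Put $W=\delta U/(1+\delta)$. Any solution to the first equation in (6) has the form $W+k$ with a constant $k$. Substitution shows that $W+k$ is a solution exactly when

$$k=\frac\eta\delta\ln\int e^{W/\eta}\,\mathrm d\kappa.$$

This is the formula found in [10], and it gives $0\le\Phi\le\bar U$. With $b=\delta/((1+\delta)\eta)$, we have $\kappa^{\Phi/\eta}=\kappa^{bU}$. The constraint becomes

$$h(b)+\chi\frac{1+\delta}\delta\,b=\varepsilon,\qquad h(b):=b\int U\,\mathrm d\kappa^{bU}-\ln\int e^{bU}\,\mathrm d\kappa.\tag{17}$$

***Step 2. Cost constraint***

The function $h$ is smooth in $(b,U)\in\mathbb R\times B$. It satisfies $h(0)=0$ and $h'(b)=b\operatorname{Var}_{\kappa^{bU}}(U)$. We claim that $h(b)\to-\ln\pi(\mu)$ as $b\to\infty$.

Subtract a constant so that the essential supremum of $U$ is zero; this does not change $h$. If $\pi(\mu)>0$, dominated convergence gives $\int e^{bU}\mathrm d\kappa\to\pi(\mu)$ and $\int bUe^{bU}\mathrm d\kappa\to0$, which proves the claim.

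If $\pi(\mu)=0$, put $A_a=\{U>-a\}$ for $a>0$. Then $\kappa^{bU}(A_a)\to1$. Jensen's inequality on $A_a$ and on its complement gives

$$h(b)\ge-\kappa^{bU}(A_a)\ln\kappa(A_a)-\ln2.$$

Letting $b\to\infty$ and then $a\to0$ proves the claim in this case.

If $U$ is not $\kappa$-a.e. constant, then $h'>0$ on $(0,\infty)$, so $h$ stays strictly below its limit. Otherwise, $h\equiv0$ and $\pi(\mu)=1$. Hence (17) has a positive root exactly for $\mu\in\mathcal D_L$. The root is unique and nondegenerate. The implicit function theorem gives (a), together with local Lipschitz continuity in $(\mu,\chi)$.

***Step 3. EGD***

Lemma A2 applies to $V(\mu)=\kappa^{bU}-\mu$ with $M=1$. Since $\|V\|\le2$, a finite lifetime yields a limit $\mu_*\notin\mathcal D_L$. If $b$ had a finite limit point as $t\to T^*$, it would be a positive root of (17) at $\mu_*$. So $\eta_t\to0$. No solution starts outside $\mathcal D_L$, which completes (b). Lemma A2(b) gives (c). □

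***Proof of Proposition 5***

For $m=m(\mu)\ne m^*$, put

$$\sigma=|\nabla Q(m)|,\qquad e=\nabla Q(m)/\sigma,\qquad E=Q(m^*)-Q(m),$$

and let $N$ be the diameter of $Y$. Strong concavity and the smoothness of $Q$ give

$$e\cdot(m^*-m)\ge0,\qquad\sigma^2\ge2\alpha E>0,\qquad\alpha|m-m^*|\le\sigma\le c_0|m-m^*|.\tag{18}$$

Below, the constants $a_0,b_0,b_1,c_1,c_2,c_3$ are positive and independent of $t$ and $\chi$.

***Step 1. Nondegeneracy***

By (8) applied to $\pm e$, we have $\mu_0\in\mathcal D$. Along each solution, $m\ne m^*$. For $\chi=0$, this holds because states with $m=m^*$ are outside $\mathcal D$. For $\chi>0$, these states are rest points of a locally Lipschitz field, so they are not reached in finite time.

We claim that, along each solution and with $\lambda=\lambda_\mu$,

$$\iint(e\cdot\Delta\varphi)_+\,\mathrm d\lambda\,\mathrm d\mu\ge a_0,\qquad\iint(e\cdot\Delta\varphi)_+\,\mathrm d\lambda\,\mathrm d\lambda\ge a_0.\tag{19}$$

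By Jensen's inequality and (18), the first integral is at least $\int(e\cdot(\varphi-m^*))_+\,\mathrm d\lambda$. If $w>0$, then $\lambda\ge w\kappa$. Both bounds then follow from (8) and the compactness of the unit sphere.

If $w=0$ and $d=1$, the two integrals coincide, and $e=\pm1$ is constant in time. By (10), jumps only increase $e\varphi$. Hence $\int(e(\varphi-m^*))_+\,\mathrm d\mu_t$ is nondecreasing. It is initially positive by (8), which proves (19).

***Step 2. Decay of the potential gap***

Put $b=\sigma/\eta$. Up to an additive constant, $\psi=\psi[b\,e\cdot\varphi,\lambda]$. Apply (14) to $e\cdot\varphi$, whose oscillation is at most $N$. By (19), this gives $b\le b_1$. Then (10) yields

$$c_1b\,(e\cdot\Delta\varphi)_+\le(\Delta\psi)_+\le b\,(e\cdot\Delta\varphi)_+ .$$

In particular, $\|\dot\mu_t\|\le2(bN)^\gamma$. By (2), (19), and Jensen's inequality,

$$-\dot E=\sigma\iint(e\cdot\Delta\varphi)\,\rho(\Delta\psi)\,\mathrm d\lambda\,\mathrm d\mu\ge\sigma\,(c_1b)^\gamma a_0^{\gamma+1}.$$

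Together with (18), this gives

$$-\frac{\mathrm d}{\mathrm dt}\sqrt E\ge c_2b^\gamma\ge c_3\|\dot\mu_t\|.\tag{20}$$

***Step 3. Conclusion***

Let $\chi=0$. Then $\varepsilon\le K(bN)$, so $b\ge b_0$, and (20) forces $T^*<\infty$. Since $\sigma\le b_1\eta\to0$, we have $m(\mu_*)=m^*$. Integrating (20) gives $\sqrt E\ge c_2b_0^\gamma(T^*-t)$. The speed is bounded, so $|m(\mu_t)-m^*|$ is at most a constant times $T^*-t$. By (18), $\sigma$ is comparable to $T^*-t$. So is $\eta=\sigma/b$, which proves (a).

Let $\chi>0$. By (20), the trajectory has finite length and $b^\gamma$ is integrable on $[0,\infty)$. So $\mu_t^\chi$ converges, and $\sigma\le b\bar\eta$ tends to zero along a sequence of times. This proves (b).

Finally, fix $T<T^*$. For $t\ge T$, (20) gives

$$\|\mu_t^\chi-\mu_T^\chi\|\le c_3^{-1}\sqrt{E(\mu_T^\chi)},\qquad\|\mu_t-\mu_T\|\le c_3^{-1}\sqrt{E(\mu_T)}.$$

With Proposition 1(d), it follows that

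$$\limsup_{\chi\to0}\ \sup_{t\ge0}\|\mu_t^\chi-\mu_t\|\le2c_3^{-1}\sqrt{E(\mu_T)}.$$

Letting $T\to T^*$ proves (c). □

***Proof of Proposition 6***

We keep $\sigma$, $e$, $E$, and $N$ from the previous proof, and take $b$ as in (17). The atomless condition gives $\mathcal D_L=\{\mu:m(\mu)\ne m^*\}$. By Proposition 4, a finite lifetime therefore implies $m(\mu_*)=m^*$.

(a) Choose $\nu^*$ with $m(\nu^*)=m^*$ and $\mathrm{KL}(\nu^*)<\varepsilon$. Let $a_0>0$ be the minimum of the integral in (8) over unit vectors. Let $\kappa_e$ be the probability measure whose $\kappa$-density is proportional to $(e\cdot(\varphi-m^*))_+$. Then

$$\mathrm{KL}(\kappa_e)\le\ln(N/a_0),\qquad e\cdot(m(\kappa_e)-m^*)\ge a_0.$$

By convexity, there is $s\in(0,1)$, independent of $e$, such that $\nu_e=(1-s)\nu^*+s\kappa_e$ has $\mathrm{KL}(\nu_e)\le\varepsilon$. The Gibbs variational inequality and (17) give

$$b\int U\,\mathrm d\nu_e\le\varepsilon+\ln\int e^{bU}\,\mathrm d\kappa=b\int U\,\mathrm d\kappa^{bU}.$$

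Hence, by (18),

$$-\dot E=\sigma\,e\cdot\big(m(\kappa^{bU})-m\big)\ge\sigma\,e\cdot\big(m(\nu_e)-m\big)\ge sa_0\sigma\ge sa_0\sqrt{2\alpha E}.$$

Thus $T^*<\infty$.

(b) Suppose that $T^*<\infty$. Integrating (5) gives $\mu_*=e^{-T^*}\mu_0+(1-e^{-T^*})\bar\nu$, where $\bar\nu$ is an average of measures with relative entropy $\varepsilon$. Jensen's inequality gives $\mathrm{KL}(\bar\nu)\le\varepsilon$. Since $\mathcal I$ is convex,

$$\mathcal I(m^*)\le e^{-T^*}\mathcal I(m(\mu_0))+(1-e^{-T^*})\,\varepsilon<\varepsilon,$$

which contradicts the hypothesis. □
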